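# Exact rejection sampling from a normalised density without a known supremum

Claude

*Autonomous unpublished manuscript*

## Summary

Empirical supremum rejection sampling needs no bound on the ratio of the target and candidate densities, but its output is only approximately correct. We ask whether a rule that likewise sees nothing but the ratios at the simulated candidates can be exact, and at what cost. If the ratio is normalised, exactness is achieved by carrying one uniform variate over from each rejected candidate to the next. The method can also use a bound, however loose. We compare it with all rules of this kind that are exact for every bounded ratio consistent with the same information. For every target and candidate density, its expected cost up to an independent geometric deadline exceeds that of any such rule by at most one candidate. When the ratio is bounded and nonconstant but no bound is supplied, $n$ exact draws require of order $n^2$ candidates, and the method attains the best limiting Laplace transform for this cost. When the ratio is known only up to a constant, a bound is indispensable to such rules and standard rejection sampling is optimal in the deadline sense.

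*Some key words:* Accept-reject; Exact simulation; Extra head scheme; Instance optimality; Optimal stopping; Random walk.

## 1. Introduction

Suppose that we want a draw from a distribution $F$ with density $f$, and can simulate from a distribution $G$ with density $g$. Write $w=f/g$ and $C=\sup_x w(x)$. Given a finite number $B\geqslant C$, the classical solution is Algorithm 1, which uses $B$ candidates on average.

**Algorithm 1** (*Standard rejection sampling*)

*Step* 1. Draw $X\sim G$ and, independently, $U\sim \mathrm{Un}(0,B)$.

*Step* 2. Return $X$ if $U\leqslant w(X)$, and otherwise start again.

Often the only bound available is very loose, or there is none. Caffo et al. (2002) therefore replace $B$ by the largest ratio observed so far. Their empirical supremum sampler uses at most $nC$ candidates on average for $n$ draws, and they describe its output as practically perfect. It is not in general exact, and they caution against using it when a single draw is wanted. We ask whether the observed ratios suffice for a sample that is perfect, and what is the least that this can cost.

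Suppose that $w$ can be evaluated with its normalising constant. Let $B\in(1,\infty]$ be whatever bound is known, with $B=\infty$ if there is none, and put $\varepsilon=1/(B-1)$. Our answer rests on Algorithm 2.

**Algorithm 2** (*Carry-over rejection sampling*)

*Step* 1. Draw $U\sim \mathrm{Un}(0,1)$.

*Step* 2. Draw $X\sim G$ and set $W=w(X)$.

*Step* 3. Return $X$ if $U\leqslant W$.

*Step* 4. Otherwise replace $U$ by $1+(U-W)/\{1+\varepsilon(1-W)\}$ and go to Step 2.

With no bound, the update is simply $U\leftarrow U+1-W$. The algorithm is exact, even if $C=\infty$. Our main result is that it is also essentially unimprovable among rules that decide from the ratios alone and are exact for all bounded ratios not exceeding $B$. For every pair $(f,g)$ and every geometric deadline, no such rule saves more than one candidate on average. We also find the sharp asymptotic cost of $n$ exact draws for a bounded, nonconstant ratio and a large $B$. It is of order $n\min(n,B)$, so the linear cost of the empirical supremum sampler is incompatible with exactness when no bound is known.

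Other exact selection methods use either a bound (Maddison et al., 2014) or the distribution of $w(X)$ (Harsha et al., 2010; Flamich, 2023). Methods that allow an unnormalised, unbounded ratio, such as those studied by Block & Polyanskiy (2023), Deligiannidis et al. (2024), Bozzi (2026) and Shin et al. (2026), return approximate draws. The classical lower bound, due to Letac (1975), is that the mean cost is at least $C$. For the rules considered here we raise this to $B$, provided that $F\neq G$, and extend it to every deadline.

The closest earlier work lies outside simulation. When $B=\infty$ and $w$ takes only the values $0$ and $1/p$, Algorithm 2 is the extra head scheme of Holroyd & Peres (2005, Proposition 6), which extends one of Liggett (2002). Its exactness for general $w$ and $B=\infty$ is the natural weighted version of their result, in the spirit of Last & Thorisson (2009), and we claim little for it beyond its use as a sampler. Liggett (2002) and Mörters & Redl (2016) give lower bounds and optimality results for such schemes. These concern shifts that reproduce the law of an entire two-sided sequence whose distribution is known. They do not apply to a sampler, which need get only the selected value right and for that purpose could take the first head. To our knowledge the algorithm for finite $B$, and Theorems 2 and 3, are new.

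Section 2 sets up the algorithm and its competitors, and §3 establishes exactness and optimality for one draw. Large samples are treated in §4, examples in §5 and limitations in §6. The longer proofs are in the Appendix.

## 2. Carry-over rejection sampling

Let $X_1,X_2,\ldots$ be independent draws from $G$ and let $W_k=w(X_k)$. Write $W$ for a generic ratio and $H$ for its distribution. We use the following assumptions.

*Assumption* 1. The functions $f$ and $g$ are probability densities with respect to a common measure, $f$ vanishes wherever $g$ does, and $w$ can be evaluated. In particular $E(W)=1$.

*Assumption* 2. A number $B\in(1,\infty]$ is given such that $w\leqslant B$.

*Assumption* 3. The distributions $F$ and $G$ differ.

Assumption 2 is empty when $B=\infty$. Assumption 3 excludes only the case in which Algorithm 2 always accepts its first candidate.

Define the strictly decreasing function

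$$
\ell(y)=\begin{cases}\varepsilon^{-1}\log\{1+\varepsilon(1-y)\} & (\varepsilon>0),\\ 1-y & (\varepsilon=0).\end{cases}
$$

Then $\ell(1)=0$ and $\ell(y)\leqslant 1-y$. For finite $B$ we have $e^{\varepsilon\ell(y)}=(B-y)/(B-1)$, and we set $\ell(B)=-\infty$ and $e^{-\infty}=0$.

When $W=y<B$, Step 4 maps the interval $(y,B)$ affinely onto $(1,B)$. The inverse map is $u(v,y)=y+(v-1)\{1+\varepsilon(1-y)\}$, and it satisfies

$$
\partial u(v,y)/\partial v=e^{\varepsilon\ell(y)},\qquad \ell\{u(v,y)\}=\ell(v)+\ell(y). \tag{1}
$$

Put $\xi_k=\ell(W_k)$, $D_0=0$ and $D_k=\xi_1+\cdots+\xi_k$. Let $U_k$ be the value of $U$ with which $W_k$ is compared. By (1), $\ell(U_k)=\ell(U_1)-D_{k-1}$, so the number of candidates used by Algorithm 2 is

$$
\tau=\min\{k\geqslant 1: D_k\leqslant \ell(U_1)\}. \tag{2}
$$

We next define the competitors. A *ratio rule* for $n$ draws observes $W_1,W_2,\ldots$ together with an auxiliary random element, which has a fixed distribution and is independent of the candidates. It stops at a stopping time $N\geqslant1$ and, on the basis of its observations, returns $n$ of the candidates $X_1,\ldots,X_N$. It may return a candidate that it passed over earlier. Both algorithms above and the empirical supremum sampler are ratio rules.

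A ratio rule is *$B$-exact* if, whenever Assumption 1 holds and $w$ is bounded with $w\leqslant B$, it stops almost surely and returns $n$ independent draws from $F$. Thus an $\infty$-exact rule need be correct only for bounded ratios. Every mean-one distribution on $[0,\infty)$ occurs as $H$: take $g$ uniform on $(0,1)$ and $f$ the quantile function of $H$.

Mean cost will turn out to be too crude a criterion. For $0<z<1$, let $T$ be an independent deadline with $\mathrm{pr}(T>k)=z^k$ for $k\geqslant0$, and define

$$
J_z(N)=E\{\min(N,T)\}=\sum_{k\geqslant0}z^k\,\mathrm{pr}(N>k)=\frac{1-E(z^N)}{1-z}. \tag{3}
$$

Minimising $J_z(N)$ is equivalent to maximising the probability of finishing by the deadline.

Finally, let $M(t)=E(e^{t\xi_1})$. This is finite and convex for $t>0$, and $M(\varepsilon)=1$. Under Assumption 3, Jensen's inequality gives $M(t)>1$ for $t>\varepsilon$, so $M$ increases strictly and continuously from $1$ to $\infty$ on $[\varepsilon,\infty)$. Define $\theta>\varepsilon$ and $\gamma>0$ by

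$$
zM(\theta)=1,\qquad \gamma=\theta-\varepsilon. \tag{4}
$$

As $z\uparrow1$, $\theta$ decreases to $\varepsilon$.

## 3. Exactness and optimality

Algorithm 1 is exact because its threshold is uniform on $(0,B)$ at every step. Algorithm 2 is exact because its thresholds, accumulated over the whole run, have a flat density.

**Theorem 1.** *Under Assumptions 1 and 2, $\tau$ is finite almost surely and $X_\tau\sim F$. If $B=\infty$, then*

$$
\mathrm{pr}(\tau>k)=\tfrac12E|\bar W_k-1|\quad(k\geqslant1),\qquad \bar W_k=k^{-1}(W_1+\cdots+W_k). \tag{5}
$$

*Proof.* A random walk on the line with mean zero is recurrent (Chung & Fuchs, 1951). Since $D_k\leqslant\sum_{i\leqslant k}(1-W_i)$ and $\ell(U_1)>0$, it follows from (2) that $\tau<\infty$ almost surely.

Let $\pi_k$ be the subprobability density of $U_k$ on the event $\{\tau\geqslant k\}$, regarded as a function on $(0,B)$. Then $\pi_1=I_{(0,1)}$. By (1), $\pi_{k+1}=K\pi_k$, where $K$ is the positive linear operator

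$$
K\phi(v)=I_{(1,B)}(v)\,E\big[e^{\varepsilon\ell(W)}\phi\{u(v,W)\};\,W<B\big]. \tag{6}
$$

Because $M(\varepsilon)=1$, the constant function $1$ satisfies $\pi_1+K1\leqslant1$. By induction $\pi_1+\cdots+\pi_k\leqslant1$ for every $k$. The candidate $X_k$ is independent of $U_k$ and of the event $\{\tau\geqslant k\}$. Hence, for any measurable set $A$,

$$
\mathrm{pr}(X_\tau\in A)=\int_A\int_0^{w(x)}\sum_{k\geqslant1}\pi_k(u)\,du\,G(dx)\leqslant\int_Aw(x)\,G(dx)=F(A).
$$

Both sides are probability measures in $A$, so they are equal.

Now let $B=\infty$. Since $D_1\leqslant1$, (2) gives $\mathrm{pr}(\tau>k)=E\{(\min_{1\leqslant j\leqslant k}D_j)_+\}$. Put $A_k=\max_{0\leqslant j\leqslant k}D_j$. Reversing the first $k$ increments shows that $(\min_{1\leqslant j\leqslant k}D_j)_+$ has the distribution of $A_k-A_{k-1}$. For independent, identically distributed, integrable increments, $E(A_k)=\sum_{j=1}^kj^{-1}E\{(D_j)_+\}$ (Kac, 1954). Therefore $\mathrm{pr}(\tau>k)=E\{(1-\bar W_k)_+\}$, which equals (5) because $E(\bar W_k)=1$. $\square$

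Thus the chance of needing more than $k$ candidates is half the mean absolute error of the importance sampling estimate of $\int f=1$. If $\sigma^2=\mathrm{var}(W)$ is positive and finite, the central limit theorem and uniform integrability give $\mathrm{pr}(\tau>k)\sim\sigma(2\pi k)^{-1/2}$. This is a heavy tail, but the main theorem shows that it is not a defect of the algorithm.

**Theorem 2.** *Suppose that Assumptions 1, 2 and 3 hold, and let $0<z<1$. Every $B$-exact ratio rule for one draw satisfies*

$$
J_z(N)\geqslant(1+\varepsilon)/\theta,
$$

*while Algorithm 2 satisfies*

$$
J_z(\tau)\leqslant1+1/\theta.
$$

*In particular, $J_z(\tau)\leqslant J_z(N)+1$.*

The proof is in the Appendix. The comparison is not a worst-case one. It holds for each pair $(f,g)$, with no moment condition, and the competitor may be designed for that pair and that deadline, provided that it remains $B$-exact. Algorithm 2 knows neither.

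**Corollary 1.** *Under Assumptions 1, 2 and 3, every $B$-exact ratio rule for one draw has the following properties:*

(i) $E(N)\geqslant B=E(\tau)$;

(ii) $(1-e^{-1})E\{\min(\tau,k)\}\leqslant E\{\min(N,k)\}+1$ *for every integer* $k\geqslant1$;

(iii) *if $B=\infty$, then* $\limsup_{k\to\infty}\mathrm{pr}(N>k)/\mathrm{pr}(\tau>k)\geqslant1$.

*Proof.* For (i), let $z\uparrow1$. Both bounds in Theorem 2 tend to $B$, and Algorithm 2 is itself $B$-exact.

Part (ii) is trivial for $k=1$. Otherwise take $z=1-1/k$, and note that $(1-z^x)/(1-z)$ lies between $(1-e^{-1})\min(x,k)$ and $\min(x,k)$ for positive integers $x$.

If (iii) failed, then $J_z(N)\leqslant cJ_z(\tau)+O(1)$ as $z\uparrow1$, for some $c<1$. By Theorem 2, $J_z(\tau)$ would remain bounded, contradicting $E(\tau)=\infty$. $\square$

So mean cost is determined by what is known about $C$, and not by $C$ itself. Although Algorithms 1 and 2 have the same mean, they behave very differently when the bound is loose. The median cost of Algorithm 1 grows in proportion to $B$.

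For Algorithm 2, write $\tau_B$ to show the dependence on $B$. The version with no bound is $B$-exact for every $B$, so Theorem 2 and (3) give

$$
1-E(z^{\tau_B})\leqslant1-E(z^{\tau_\infty})+1-z.
$$

The right-hand side tends to zero as $z\uparrow1$. Hence every quantile of $\tau_B$ remains bounded, however loose $B$ may be.

All of this depends on the normalising constant, as the following elementary result shows.

**Proposition 1.** *Suppose that a ratio rule observes only $cw(X_k)$, for an unknown $c>0$, and is exact whenever $cw$ is bounded and $cw\leqslant B$. If $B<\infty$, then for every such problem and every $z$, the cost $J_z(N)$ is at least that of Algorithm 1 applied to $cw$. If $B=\infty$, no such rule exists.*

*Proof.* Let $B<\infty$, and let $q$ be the quantile function of $cW$. Consider a second problem, in which the candidates are uniform on $(0,1)$ and the observed ratio is $q(x/z)$ for $x<z$ and $B$ otherwise. Its target gives the interval $(0,z)$ probability $zc/\{zc+(1-z)B\}$.

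The probability that every candidate examined lies in $(0,z)$ equals $E(z^N)$, computed in the original problem. On this event the output lies in $(0,z)$. Hence

$$
E(z^N)\leqslant \frac{zc}{zc+(1-z)B}.
$$

The right-hand side is the generating function of the geometric cost of Algorithm 1, which proves the first claim by (3). A rule for $B=\infty$ would satisfy the inequality for all large $B$, so that $E(z^N)=0$ and it would never stop. $\square$

## 4. Asymptotic cost of a large sample

The empirical supremum sampler learns about $C$ as it runs, and passes this information on to later draws. An exact rule might hope to do likewise, whereas independent runs of Algorithm 2 learn nothing. We now show that, asymptotically, nothing is lost by this.

To cover loose and absent bounds together, let the bound $B_n\in(C,\infty]$ depend on the sample size, with $B_n\to\infty$ and $n/B_n\to a\in[0,\infty]$. Recall that $\sigma^2=\mathrm{var}(W)$.

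If $a<\infty$, put $m_n=n^2$ and let $S$ be the time at which a standard Brownian motion with added drift $a\sigma/2$ first reaches the level $\sigma/2$. Its Laplace transform is

$$
E(e^{-sS})=\exp\Big[-\frac{\sigma^2}{2}\Big\{\Big(\frac{a^2}{4}+\frac{2s}{\sigma^2}\Big)^{1/2}-\frac a2\Big\}\Big]. \tag{7}
$$

If $a=\infty$, put $m_n=nB_n$ and $S=1$.

**Theorem 3.** *Suppose that Assumptions 1 and 3 hold, that $C<\infty$, and that $B_n$ is as above. Let $\tau^{(n)}$ be the total cost of $n$ independent runs of Algorithm 2 with bound $B_n$. Then $\tau^{(n)}/m_n$ converges in distribution to $S$. If $N_n$ is the cost of any $B_n$-exact ratio rule for $n$ draws, then*

$$
\limsup_{n\to\infty}E(e^{-sN_n/m_n})\leqslant E(e^{-sS})\qquad(s>0).
$$

The proof is in the Appendix. With no bound, $a=0$ and $S$ is distributed as $\sigma^2/(4Z^2)$, where $Z$ is standard normal. Markov's inequality, optimised over $s$, then shows that every $\infty$-exact ratio rule satisfies

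$$
\limsup_{n\to\infty}\mathrm{pr}(N_n\leqslant tn^2)\leqslant\exp\{-\sigma^2/(8t)\}\qquad(t>0).
$$

The constant depends on the pair $(f,g)$ through the chi-squared divergence $\sigma^2$ alone.

At the other extreme, if $B_n=o(n)$, then $\mathrm{pr}(N_n\leqslant tnB_n)\to0$ for every $t<1$, and Algorithm 1 is already asymptotically optimal. The inverse Gaussian laws (7) describe the transition, which occurs when the sample size is comparable to the bound.

The quadratic barrier also applies to approximate rules with a uniform guarantee. Consider ratio rules for $n$ draws that stop almost surely for every bounded ratio. Let $\eta_n$ be the supremum, over bounded ratios, of the total variation distance between their output and an independent sample from $F$. We show at the end of the Appendix that, if $N_n/n^2\to0$ in probability for even one pair with $C<\infty$ and $F\neq G$, then $\eta_n\to1$.

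## 5. Examples

Let $g$ be uniform on $(0,1)$ and let $f(x)=-\log x$. Then $W$ is standard exponential and $C=\infty$, so Algorithm 1 is unavailable. By (5), Algorithm 2 with $B=\infty$ has

$$
\mathrm{pr}(\tau>k)=k^ke^{-k}/k!.
$$

It returns an exact draw from its first candidate with probability $0.63$, within 10 candidates with probability $0.87$, and within 100 with probability $0.96$.

Here $M(t)=e^t/(1+t)$. If $y_-<1<y_+$ are the roots of $ye^{1-y}=z$, the lower bound in Theorem 2 is $1/(y_+-1)$, and Lagrange inversion gives $J_z(\tau)=1/(1-y_-)$. Table 1 compares the two.

Table 1. *Expected number of candidates used before a geometric deadline, for an exponential ratio and no bound*

| Mean deadline | 10 | 100 | 1000 | 10 000 |
|---|---|---|---|---|
| Lower bound for $\infty$-exact ratio rules | 1.88 | 6.73 | 22.03 | 70.38 |
| Algorithm 2 | 2.55 | 7.40 | 22.69 | 71.04 |

Now let $f$ be uniform on $(0,\frac12)$, with the same $g$, so that $C=2$ and $\sigma=1$. The empirical supremum sampler happens to be exact for this pair, and uses $2n$ candidates on average. Algorithm 2, given no bound, has median cost about $0.55n^2$ for large $n$, and by Theorem 3 every $\infty$-exact ratio rule has cost of at least this order. The additional candidates are the price of being exact for the other targets that the observed ratios cannot exclude.

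## 6. Discussion

For ratio rules, the need for a supremum depends on whether the normalising constant is known. If it is not, as in the random effects example of Caffo et al. (2002), Proposition 1 shows that some error is unavoidable without a bound. If it is known, no bound is needed. Algorithm 2 is then best suited to producing a few draws, and Theorem 3 quantifies what is saved in large samples by settling for a practically perfect one.

The ratio need not be computed exactly. Suppose that each candidate comes with a nonnegative estimate $\hat W\leqslant B$ satisfying $E(\hat W\mid X)=w(X)$. Applying Theorem 1 to the pair $(X,\hat W)$ shows that the output still has distribution $F$. When $B=\infty$, the estimate may be unbounded.

Our lower bounds do not cover methods that exploit the positions of the candidates or the shape of $f$, such as adaptive rejection sampling (Gilks & Wild, 1992). We have not determined the best rule when the normalising constant is known only to lie in an interval.

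## Appendix

### *Technical details*

The lower bounds compare the given problem with one in which most ratios are slightly smaller, and the missing mass is placed on rare candidates with ratio $B$. An exact rule must run for long enough to find these candidates.

For $B<\infty$, and with $\theta$ and $\gamma$ as in (4), put

$$
d=(1+\varepsilon)\,z\,E\{(1-W)(e^{\gamma\xi_1}-1)\},
$$

where $\xi_1=\ell(W)$. The two factors inside the expectation have the same sign, so $d>0$ under Assumption 3.

**Lemma A1.** *Suppose that Assumptions 1, 2 and 3 hold with $B<\infty$. Every $B$-exact ratio rule for $n$ draws satisfies*

$$
E(z^Ne^{\gamma D_N})\leqslant(1-d)^n. \tag{A1}
$$

*If $n=1$, it also satisfies*

$$
\sum_{k\geqslant0}E(z^ke^{\gamma D_k};\,N>k)\geqslant B. \tag{A2}
$$

*Proof.* Put $\delta=1-zM(\gamma)$. Since $e^{\varepsilon\xi_1}-1=\varepsilon(1-W)$ and $E(W)=1$,

$$
\delta=z\{M(\theta)-M(\gamma)\}=z\varepsilon E\{(1-W)e^{\gamma\xi_1}\}=d/B>0.
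$$

Let $H^*$ be the probability distribution that equals $ze^{\gamma\ell(y)}H(dy)$ on $[0,B)$ and has an atom of mass $\delta$ at $B$. Then

$$
\int(B-y)\,H^*(dy)=(B-1)zM(\gamma+\varepsilon)=B-1,
$$

so $H^*$ has mean one. It is therefore the ratio distribution of a pair for which the rule is exact. Write $\mathrm{pr}^*$ for probabilities under this pair. Its target gives probability $B\delta=d$ to the set on which the ratio equals $B$.

Let $\kappa$ be the index of the first ratio equal to $B$. If $\kappa>N$, no output has ratio $B$, so exactness gives

$$
\mathrm{pr}^*(\kappa>N)\leqslant(1-d)^n. \tag{A3}
$$

For any event $A$ determined by $W_1,\ldots,W_k$ and the auxiliary random element,

$$
\mathrm{pr}^*(A,\ \kappa>k)=E(z^ke^{\gamma D_k};A).
$$

Taking $A=\{N=k\}$ and summing over $k$ turns (A3) into (A1).

For $n=1$, (A3) gives

$$
B\delta\leqslant\mathrm{pr}^*(\kappa\leqslant N)=\sum_{k\geqslant0}\mathrm{pr}^*(N>k,\ \kappa=k+1)=\delta\sum_{k\geqslant0}\mathrm{pr}^*(N>k,\ \kappa>k).
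$$

Taking $A=\{N>k\}$ and dividing by $\delta$ gives (A2). $\square$

The next lemma converts (A2) into a bound on cost. Its use of future extrema is a device from optimal stopping; compare Darling et al. (1972).

**Lemma A2.** *Let $\{D_k\}$ be a real-valued random walk with $D_0=0$ and $D_k\to\infty$ almost surely. Let $N$ be a stopping time, possibly randomised and possibly infinite. If $0<\varepsilon<\theta$, then*

$$
\theta\,E\Big(\sum_{0\leqslant k<N}e^{-\theta D_k}\Big)\geqslant\varepsilon\,E\Big(\sum_{0\leqslant k<N}e^{-\varepsilon D_k}\Big).
$$

*Proof.* Define

$$
R_k=\max_{j\geqslant k}e^{-\varepsilon D_j},\qquad \Delta_k=\Big\{1-\max_{j>k}e^{-\varepsilon(D_j-D_k)}\Big\}_+.
$$

The $R_k$ are almost surely finite, and decrease from $R_0\geqslant1$ to $R_\infty=0$. Moreover

$$
R_k-R_{k+1}=e^{-\varepsilon D_k}\Delta_k,
$$

and $R_k=e^{-\varepsilon D_k}$ whenever $\Delta_k>0$.

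The $\Delta_k$ have a common mean $b\leqslant1$, which is positive because $R_k$ is not constant. Each $\Delta_k$ is independent of $D_k$ and the event $\{N>k\}$ jointly. Hence

$$
b\,E\Big(\sum_{k<N}e^{-\varepsilon D_k}\Big)=E\Big\{\sum_{k<N}(R_k-R_{k+1})\Big\}=E(R_0-R_N).
$$

Similarly, with $\lambda=\theta/\varepsilon>1$,

$$
b\,E\Big(\sum_{k<N}e^{-\theta D_k}\Big)=E\Big\{\sum_{k<N}R_k^{\lambda-1}(R_k-R_{k+1})\Big\}\geqslant E\Big(\int_{R_N}^{R_0}r^{\lambda-1}dr\Big)=\lambda^{-1}E(R_0^\lambda-R_N^\lambda).
$$

Finally, $R_0^\lambda-R_N^\lambda\geqslant R_0^{\lambda-1}(R_0-R_N)\geqslant R_0-R_N$. Comparing the two displays gives the result. $\square$

*Proof of Theorem* 2. We begin with the upper bound. In the notation of the proof of Theorem 1, put $\pi^z=\sum_{k\geqslant1}z^{k-1}\pi_k$, so that $J_z(\tau)=\int_0^B\pi^z(u)\,du$.

Let $\phi(u)=e^{\gamma\ell(u)}$, which is at least $1$ on $(0,1)$. By (1), (4) and (6),

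$$
zK\phi=zM(\theta)\,I_{(1,B)}\phi=I_{(1,B)}\phi.
$$

Thus $\pi_1+zK\phi\leqslant\phi$, and induction on the partial sums gives $\pi^z\leqslant\phi$. Also $\pi^z=1$ on $(0,1)$, because $\pi_k$ vanishes there for $k\geqslant2$. Therefore

$$
J_z(\tau)\leqslant1+\int_1^Be^{\gamma\ell(u)}du=1+\frac1{\gamma+\varepsilon}=1+\frac1\theta .
$$

For the lower bound, suppose first that $B<\infty$. Let $E_\theta$ denote expectation when the ratios are independent with distribution $ze^{\theta\ell(y)}H(dy)$ on $[0,B)$, the auxiliary random element being unchanged. The increments $\xi_k$ are then integrable, with mean $zM'(\theta)>0$, so $D_k\to\infty$ almost surely. Changing measure, (A2) becomes

$$
E_\theta\Big(\sum_{k<N}e^{-\varepsilon D_k}\Big)\geqslant B.
$$

Likewise,

$$
z^k\,\mathrm{pr}(N>k)\geqslant z^k\,\mathrm{pr}(N>k,\ D_k>-\infty)=E_\theta(e^{-\theta D_k};\,N>k).
$$

Summing over $k$ and applying Lemma A2 gives $J_z(N)\geqslant\varepsilon B/\theta=(1+\varepsilon)/\theta$.

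Now let $B=\infty$, and fix $t>\theta$, so that

$$
z\int e^{t(1-y)}H(dy)>1. \tag{A4}
$$

It suffices to show that (A4) implies $J_z(N)\geqslant1/t$.

Suppose that $H$ has bounded support. The rule is exact for every finite bound. As that bound tends to infinity, the corresponding function $\ell(y)$ converges to $1-y$ uniformly on the support of $H$. By (A4), the corresponding root in (4) is eventually less than $t$, and the case already proved gives $J_z(N)\geqslant1/t$.

If $H$ has unbounded support, let $H_m$ be the distribution obtained by replacing all values of $W$ above $m$ by $E(W\mid W>m)$. This has bounded support and mean one, and converges to $H$ in total variation. It therefore satisfies (A4) for large $m$, so that $J_z(N)\geqslant1/t$ under $H_m$. Each probability $\mathrm{pr}(N>k)$ depends on only $k$ ratios, so it converges to its value under $H$. Dominated convergence in (3) completes the proof. $\square$

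*Proof of Theorem* 3. Fix $s>0$ and put $z=e^{-s/m_n}$. The quantities $\varepsilon$, $\ell$, $M$, $\theta$ and $\gamma$ now depend on $n$. Since $W$ is bounded and $\varepsilon\to0$, we have $\ell(W)\to1-W$ uniformly. The function $M$ is finite and convex on the whole line, with $M(0)=1$ and $M(t)\to\infty$ as $t\to-\infty$. Define $\beta>0$ by $zM(-\beta)=1$.

For each fixed $t\neq0$, $M(t)\to E\{e^{t(1-W)}\}>1$, whereas $z\to1$. By convexity, $\theta\to0$ and $\beta\to0$.

We have $M(0)=M(\varepsilon)=1$, and $M'(0)=0$ if $\varepsilon=0$. The remainder formula for linear interpolation therefore gives

$$
M(t)=1+\tfrac12t(t-\varepsilon)M''(\zeta),
$$

for some $\zeta$ in the smallest interval containing $0$, $\varepsilon$ and $t$. Also $M''(\zeta)\to\sigma^2$ whenever $\zeta\to0$. Taking $t=\theta$ and $t=-\beta$ yields

$$
\gamma(\gamma+\varepsilon)\sim\beta(\beta+\varepsilon)\sim\frac{2(1-z)}{\sigma^2}\sim\frac{2s}{\sigma^2m_n}. \tag{A5}
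$$

The ratio $\beta/\gamma$ lies between $1$ and $\beta(\beta+\varepsilon)/\{\gamma(\gamma+\varepsilon)\}$, so $\beta\sim\gamma$.

If $a<\infty$, then $n\varepsilon\to a$, and (A5) gives $n\gamma\to(a^2/4+2s/\sigma^2)^{1/2}-a/2$. If $a=\infty$, then (A5) reads $n\gamma(B_n\gamma+B_n\varepsilon)\to2s/\sigma^2$, with $B_n\varepsilon\to1$. Hence $n\gamma$ is bounded, $B_n\gamma\to0$ and $n\gamma\to2s/\sigma^2$. In both cases

$$
n\gamma\sigma^2/2\to-\log E(e^{-sS}). \tag{A6}
$$

Theorem 2 applied to Algorithm 2 gives $1/\theta\leqslant J_z(\tau)\leqslant1+1/\theta$. By (3) and (A5),

$$
1-E(z^\tau)\sim(1-z)/\theta\sim\gamma\sigma^2/2.
$$

Thus $E(z^{\tau^{(n)}})=\{E(z^\tau)\}^n\to E(e^{-sS})$ by (A6). The continuity theorem for Laplace transforms proves the first assertion.

For the second, we may assume that $B_n$ is finite. Indeed, replacing it by $\min(B_n,n^2)$ preserves exactness and changes neither $a$ nor, for large $n$, $m_n$. Write $N=N_n$. The process $z^ke^{-\beta D_k}$ is a positive martingale with mean one, so $E(z^Ne^{-\beta D_N})\leqslant1$. With $p=\beta/(\beta+\gamma)$, Hölder's inequality and (A1) give

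$$
E(z^N)\leqslant\{E(z^Ne^{\gamma D_N})\}^p\,\{E(z^Ne^{-\beta D_N})\}^{1-p}\leqslant(1-d)^{np}\leqslant e^{-npd}. \tag{A7}
$$

Now $p\to\frac12$, and the definition of $d$ gives $d\sim\gamma\sigma^2$. By (A6), the right-hand side of (A7) tends to $E(e^{-sS})$. $\square$

Finally, consider the approximate rules at the end of §4, and take $B_n=n^2$ in the preceding argument. Exactness was used only in (A3), whose right-hand side now becomes $(1-d)^n+\eta_n$. Thus (A7) becomes

$$
E(e^{-sN_n/n^2})\leqslant(e^{-nd}+\eta_n)^p,
$$

where $p\to\frac12$ and $nd\to\sigma(2s)^{1/2}$. If $N_n/n^2\to0$ in probability, the left-hand side tends to one, so $\liminf\eta_n\geqslant1-\exp\{-\sigma(2s)^{1/2}\}$. Letting $s\to\infty$ gives $\eta_n\to1$.

## References

Block, A. & Polyanskiy, Y. (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. arXiv:2302.04658.

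Bozzi, T. (2026). Regenerative rejection sampling. arXiv:2603.12299.

Caffo, B. S., Booth, J. G. & Davison, A. C. (2002). Empirical supremum rejection sampling. *Biometrika* **89**, 745–54.

Chung, K. L. & Fuchs, W. H. J. (1951). On the distribution of values of sums of random variables. *Mem. Am. Math. Soc.* **6**, 1–12.

Darling, D. A., Liggett, T. & Taylor, H. M. (1972). Optimal stopping for partial sums. *Ann. Math. Statist.* **43**, 1363–8.

Deligiannidis, G., Jacob, P. E., Khribch, E. M. & Wang, G. (2024). On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514.

Flamich, G. (2023). Greedy Poisson rejection sampling. arXiv:2305.15313.

Gilks, W. R. & Wild, P. (1992). Adaptive rejection sampling for Gibbs sampling. *Appl. Statist.* **41**, 337–48.

Harsha, P., Jain, R., McAllester, D. & Radhakrishnan, J. (2010). The communication complexity of correlation. *IEEE Trans. Info. Theory* **56**, 438–49.

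Holroyd, A. E. & Peres, Y. (2005). Extra heads and invariant allocations. *Ann. Prob.* **33**, 31–52.

Kac, M. (1954). Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Math. J.* **21**, 501–9.

Last, G. & Thorisson, H. (2009). Invariant transports of stationary random measures and mass-stationarity. *Ann. Prob.* **37**, 790–813.

Letac, G. (1975). On building random variables of a given distribution. *Ann. Prob.* **3**, 298–306.

Liggett, T. M. (2002). Tagged particle distributions or how to choose a head at random. In *In and Out of Equilibrium*, Ed. V. Sidoravicius, pp. 133–62. Boston: Birkhäuser.

Maddison, C. J., Tarlow, D. & Minka, T. (2014). A\* sampling. In *Advances in Neural Information Processing Systems* **27**.

Mörters, P. & Redl, I. (2016). Skorokhod embeddings for two-sided Markov chains. *Prob. Theory Rel. Fields* **165**, 483–508.

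Shin, S., Pang, J. & Jun, K.-S. (2026). Uniform race: Parameter-free approximate rejection sampling. arXiv:2609.34639.
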